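\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\HH}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ball}{\mathbb B}
\newcommand{\ii}{\mathrm i}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\zer}{\operatorname{zer}}

\begin{document}
\title{Sharp Stability Analysis of the Inexact Generalized Proximal Point Algorithm and Its Corrected Version}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the exact worst-case accuracy of the Inexact Generalized Proximal Point Algorithm (IGPPA) for monotone pairs under nondiminishing errors of size $\delta$. Le, Mordukhovich and Th\'era obtained the accuracy $\delta+\rho(O(\sqrt\delta))$ by regularization, where $\rho$ is an R-continuity modulus. We prove a smaller bound without regularization. We also show that this bound, constant included, cannot be improved by any method based on evaluations of the pair and of its inexact warped resolvent. If the kernel can also be optimized locally and is bounded on the solution set, a corrected algorithm reaches the optimal order $\delta+\rho(O(\delta))$, even when the range of the kernel is nonconvex.
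\end{abstract}

{\bf Keywords.} Inexact Generalized Proximal Point Algorithm, monotone pairs, nondiminishing errors, R-continuity, worst-case accuracy

{\bf AMS Subject Classification.} 65K05, 65K10, 47H05, 49J53

\section{Introduction and Motivation}

A common model for optimization and equilibrium problems is the inclusion
\begin{equation}\label{main}
0\in F(x),
\end{equation}
with $F:\HH\rightrightarrows\HH$ acting on a real Hilbert space. We write $S$ for its solution set. The classical theory of the proximal point method \cite{Rock} requires $F$ to be monotone. Le, Dao and Th\'era \cite{LDT} assume instead that $F$ forms a monotone pair \cite{ACL} with a kernel $v:\HH\to\HH$, which may be nonlinear and noninjective. They iterate the {\it warped resolvent} $J^v_{\gamma F}:=(\gamma F+v)^{-1}\circ v$ of \cite{BuiC}, where $\gamma>0$. Its values are nonempty exactly when
\begin{equation}\label{range}
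\ran v\subseteq\ran(\gamma F+v).
\end{equation}
Allowing an error of size $\delta>0$ in each step gives the {\it Inexact Generalized Proximal Point Algorithm}
\[
(\textbf{IGPPA}):\qquad x_0\in\HH,\qquad x_{k}\in J^v_{\gamma F}(x_{k-1})+y_{k},\quad \|y_k\|\le\delta,\quad k=1,2,\ldots
\]

Proximal methods with bounded, nonsummable errors were studied for convex minimization by Zaslavski \cite{Zas} and, under H\"olderian growth, by P\u atra\c scu and Irofti \cite{PI}. Le, Mordukhovich and Th\'era treated maximally monotone operators in \cite{LMT1} and monotone pairs in \cite{LMT2}. In the latter paper, $v$ is $L$-Lipschitz continuous, $F^{-1}$ is R-continuous at $0$ with modulus $\rho$, and (\textbf{IGPPA}) is applied to $F+\sqrt\delta\,v$. The main result there (Theorem~\ref{old} below) has the form
\begin{equation}\label{oldorder}
\limsup_{k\to\infty}d(x_k,S)\le\delta+\rho\big(O(\sqrt\delta)\big).
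\end{equation}
More recently, Lee \cite[Theorem~2]{Lee} showed that $K$ steps of the inexact dual Halpern iteration for a nonexpansive mapping give a residual $O(1/K+\delta\log K)$. If $\gamma F+v$ is surjective, this applies to $v\circ(\gamma F+v)^{-1}$ and replaces $\sqrt\delta$ in \eqref{oldorder} by $\delta\log(1/\delta)$. However, such anchored methods evaluate the mapping at convex combinations of earlier points. Condition \eqref{range} does not permit this, since $\ran v$ may be nonconvex.

The {\it first goal} of this paper is to find the {\it exact accuracy} of (\textbf{IGPPA}). For small $\delta$ and without any regularization, we prove (Theorem~\ref{plain}) that
\begin{equation}\label{neworder}
\limsup_{k\to\infty}d(x_k,S)\le\delta+\rho(t_\delta),\qquad
\gamma^2t_\delta^2=L^2\delta\big(\delta+2\max\{\rho(t_\delta),4\delta\}\big).
\end{equation}
Here $t_\delta=o(\sqrt\delta)$ for every modulus, and $t_\delta=O(\delta)$ in the R-Lipschitz case. Since $v$ need not be injective, closeness of $v(x_k)$ to $v(S)$ does not control $d(x_k,S)$. We therefore have to bound the residual at every late iteration, which is done by a sharp inequality of Landau--Kolmogorov type (Lemma~\ref{key}). We also improve \eqref{oldorder} for the regularized iteration itself, under the assumptions of \cite{LMT2} (Theorem~\ref{reg}).

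The {\it second goal} is to decide whether another method can do better. For concave moduli with $\rho(t_\delta)\ge4\delta$, we show that no deterministic or randomized method using finitely many values of $F$ and $v$ and inexact values of $(\gamma F+v)^{-1}$ improves \eqref{neworder} by any constant factor (Theorem~\ref{lower}). In particular, the bounds for anchored methods do not extend to monotone pairs under \eqref{range}.

The {\it third goal} is to pass this barrier by using more knowledge of the kernel. We add a correction step that optimizes over the error ball. When $v(S)$ is bounded, the resulting method returns a point within $\delta+\rho(5L\delta/\gamma)$ of $S$ (Theorem~\ref{corr}). This order is optimal, contains no logarithm, and requires no convexity of $\ran v$. The iteration bound is independent of the dimension but exponential in $1/\delta$.

For $\rho(t)=t^\theta$ with $0<\theta\le1$, the accuracy $\delta^{\theta/2}$ in \eqref{oldorder} thus becomes $\delta^{\theta/(2-\theta)}$ for (\textbf{IGPPA}) and $\delta^\theta$ for its corrected version.

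Section~\ref{s2} fixes the setting. Section~\ref{s3} contains the stability estimates, and Section~\ref{s4} proves their optimality. The corrected algorithm is analyzed in Section~\ref{s5}, and Section~\ref{s6} lists some open questions.

\section{Preliminaries}\label{s2}

We write $\ball$ for the closed unit ball, $d(x,C)$ for the distance from $x$ to a set $C$, and $N_C$ for the normal cone mapping of a convex set $C$. Also $\zer F:=F^{-1}(0)=S$. In examples, $\CC$ is regarded as a real Hilbert space.

\begin{definition}\cite{ACL,LDT}
The {\sc pair} $(F,v)$ is {\sc monotone} if
\[
\langle w-w',v(x)-v(x')\rangle\ge0\quad\mbox{whenever }w\in F(x),\ w'\in F(x').
\]
\end{definition}

\begin{definition}\cite{L1}
A {\sc modulus} is a nondecreasing function $\rho:\R^+\to\R^+$ with $\rho(0+)=\rho(0)=0$. The mapping $F^{-1}$ is {\sc R-continuous} at $0$ with modulus $\rho$ and radius $\sigma>0$ if
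\[
F^{-1}(w)\subset S+\rho(\|w\|)\ball\quad\mbox{whenever }\|w\|\le\sigma.
\]
It is {\sc globally R-continuous} at $0$ if this holds for every $\sigma$.
\end{definition}

All moduli below are taken right-continuous, hence upper semicontinuous. This is achieved by passing to $\rho(\cdot+)$, and the same convention is understood in Theorem~\ref{old}. Our standing assumption is the following.

\medskip
\noindent{\bf (A)} {\it The pair $(F,v)$ is monotone, $v$ is $L$-Lipschitz continuous with $L>0$, $S\ne\varnothing$, and $F^{-1}$ is R-continuous at $0$ with modulus $\rho$ and radius $\sigma<\infty$.}
\medskip

Put $\rho_\delta:=\max\{\rho,4\delta\}$ and
\begin{equation}\label{tdelta}
t_\delta:=\max\big\{t\in[0,\sigma]\;\big|\;\gamma^2t^2\le L^2\delta\big(\delta+2\rho_\delta(t)\big)\big\}.
\end{equation}
The maximum exists by upper semicontinuity. If $t_\delta<\sigma$, then letting $t\downarrow t_\delta$ shows that
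\begin{equation}\label{teq}
\gamma^2t_\delta^2=L^2\delta\big(\delta+2\rho_\delta(t_\delta)\big).
\end{equation}
As $\delta\to0$, we have $t_\delta\to0$, so $\rho_\delta(t_\delta)\to0$ and $t_\delta=o(\sqrt\delta)$. If $\rho(t)=\ell t^\theta$ with $0<\theta\le1$, then $t_\delta=O(\delta^{1/(2-\theta)})$.

Given a run of (\textbf{IGPPA}), set $Z:=v(S)$, $\eta:=L\delta$, $p_0:=v(x_0)$ and, for $k\ge1$,
\begin{equation}\label{vars}
u_k:=x_k-y_k,\qquad p_k:=v(u_k),\qquad g_k:=v(x_{k-1})-p_k,\qquad w_k:=g_k/\gamma.
\end{equation}
Then $w_k\in F(u_k)$. Hence (A) implies, for all $k\ge1$ and $z\in Z$, that
\begin{equation}\label{rel}
\|p_k+g_k-p_{k-1}\|\le\eta,\qquad
\langle g_k,p_k-z\rangle\ge0,\qquad
\langle g_{k+1}-g_k,p_{k+1}-p_k\rangle\ge0.
\end{equation}
Moreover,
\begin{equation}\label{eb}
\|w_k\|\le\sigma\quad\Longrightarrow\quad d(x_k,S)\le\delta+\rho(\|w_k\|)\ \mbox{ and }\ d(p_k,Z)\le L\rho(\|w_k\|).
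\end{equation}

\section{Sharp Stability of \textbf{(IGPPA)}}\label{s3}

We first state the result to be improved. Throughout, $a:=\inf_{x\in S}\|v(x)\|$.

\begin{theorem}\label{old}\cite{LMT2}
Assume {\rm(A)}. Let $\epsilon>0$ be sufficiently small, $\zer(F+\epsilon v)\neq\varnothing$, and $\delta=\epsilon^2$. Then every run of \textbf{(IGPPA)} applied to $F+\epsilon v$ satisfies
\[
\limsup_{k\to\infty}d(x_k,S)\le\delta+\rho\Big(\epsilon a+\frac{4L\epsilon}{\gamma^2}+\frac{3L\epsilon^2}{\gamma}\Big).
\]
\end{theorem}

The next lemma turns a bound on the distance of an inexact orbit from $Z$ into a bound on each of its late residuals.

\begin{lemma}\label{key}
Let $Z\subset\HH$, $\eta>0$ and $D\ge4\eta$. Suppose that $(p_k)$ and $(g_k)$ satisfy \eqref{rel} for all $k>k_0$ and $z\in Z$, and that $d(p_k,Z)<D$ for all $k\ge k_0$. Then there is an integer $n$, depending only on $D/\eta$, such that
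\[
\|g_k\|^2\le\eta^2+2\eta D+D^2(1+\eta/D)^{-l}\quad\mbox{whenever }k>k_0+ln,\quad l=0,1,\ldots
\]
\end{lemma}

\begin{proof}
Put
\[
\kappa:=\frac\eta D\le\frac14,\qquad m:=1+\kappa,\qquad\varphi:=\arccos\frac1m,\qquad n:=\Big\lceil\frac{\pi}{2\varphi}\Big\rceil,
\]
and $X_k:=\|g_k\|^2-\eta^2-2\eta D$. Note that $n\ge3$ because $\varphi<\pi/4$. By induction on $l$, it suffices to prove for each $j\ge k_0$ that
\begin{equation}\label{window}
X_{j+1}\le D^2\quad\mbox{and}\quad mX_{j+n}\le\max\{0,X_{j+1},\ldots,X_{j+n-1}\}.
\end{equation}
After shifting the index and translating, we may assume that $j=0$, $0\in Z$ and $\|p_0\|\le D$. Let $s_k:=D^2-\|p_k\|^2$ and $h_k:=\langle g_k,p_k\rangle$. Then $s_0\ge0$ and $h_k\ge0$.

\smallskip
{\it Step 1: two scalar inequalities.} The first and third relations in \eqref{rel} give
\[
\eta^2-\|p_{k+1}-p_k+g_k\|^2\ge\|p_{k+1}-p_k+g_{k+1}\|^2-\|p_{k+1}-p_k+g_k\|^2\ge X_{k+1}-X_k.
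\]
For all $x,y\in\HH$ we have
\[
m\|y-x\|^2-\kappa\big(\|y\|^2-m\|x\|^2\big)=\|y-mx\|^2\ge0.
\]
Apply this with $(y,x)=(p_k+g_k,p_{k-1})$ and with $(y,x)=(p_k-g_k,p_{k+1})$. Since $\kappa\big((D+\eta)^2-mD^2\big)=m\eta^2$, we obtain for $k\ge1$ that
\begin{align*}
X_k+2h_k-s_k+ms_{k-1}&\le0,\\
\kappa(X_k-2h_k-s_k+ms_{k+1})&\le m(X_k-X_{k+1}).
\end{align*}
Dropping $h_k$ from the first line, and adding $\kappa$ times the first line to the second, yields
\begin{gather}
X_k\le s_k-ms_{k-1},\label{B}\\
mX_{k+1}-(1-\kappa)X_k+\kappa(ms_{k+1}-2s_k+ms_{k-1})\le0.\label{Aineq}
\end{gather}
In particular, $X_1\le s_1\le D^2$, which is the first part of \eqref{window}.

\smallskip
{\it Step 2: weights.} Let $c_k:=\cos((n-k)\varphi)$. Then
\[
c_0\le0<c_1<\cdots<c_n=1,\qquad mc_{n-1}=1,\qquad m(c_{k+1}+c_{k-1})=2c_k.
\]
Define
\[
E_k:=mc_{k-1}X_k+\kappa m(c_{k-1}s_k-c_ks_{k-1}),\qquad\alpha_k:=(1-\kappa)c_k-mc_{k-1}.
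\]
Multiplying \eqref{Aineq} by $c_k$, and using \eqref{B} at $k=n$, we get
\begin{equation}\label{tele}
E_{k+1}\le E_k+\alpha_kX_k\quad(1\le k<n),\qquad E_n=X_n+\kappa(s_n-ms_{n-1})\ge mX_n.
\end{equation}
For $2\le k<n$ we have $\alpha_k\ge0$, because
\[
\frac{mc_{k-1}}{c_k}=1-\tan\varphi\,\tan((n-k)\varphi)\le1-\tan^2\varphi=2-m^2\le1-\kappa.
\]
Furthermore,
\begin{equation}\label{sum}
(1-\kappa)c_1+\sum_{k=2}^{n-1}\alpha_k=(1-\kappa)c_{n-1}-2\kappa\sum_{k=1}^{n-2}c_k\le1.
\end{equation}

\smallskip
{\it Step 3: the initial terms.} If $s_1\ge0$, then
\[
E_1+\alpha_1X_1=(1-\kappa)c_1X_1+\kappa m(c_0s_1-c_1s_0)\le(1-\kappa)c_1X_1.
\]
Thus \eqref{tele} gives $mX_n\le(1-\kappa)c_1X_1+\sum_{k=2}^{n-1}\alpha_kX_k$, and \eqref{window} follows from \eqref{sum}.

Suppose now that $s_1<0$. From \eqref{Aineq} at $k=1$, together with $X_1\le s_1$ and $s_0\ge0$, we get $X_2+\kappa s_2\le s_1$. Hence $E_2\le m(c_1-\kappa c_2)s_1$. By \eqref{B} at $k=2$, we also have
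\[
mX_2\le X_2+\kappa(s_2-ms_1)\le(1-\kappa m)s_1.
\]
Since $1/m-\kappa\ge1/2$, this gives $X_2\le s_1/2$. Therefore
\[
E_3\le E_2+\alpha_2X_2\le\Big[\frac m2c_1+\Big(\frac{1-\kappa}2-\kappa m\Big)c_2\Big]s_1\le0,
\]
where we used $(1-\kappa)/2\ge3/8>5/16\ge\kappa m$. So $mX_n\le\sum_{k=3}^{n-1}\alpha_kX_k$, and \eqref{window} again follows from \eqref{sum}.
\end{proof}

We can now prove the main estimate. The algorithm in it uses no knowledge of $\delta$, $L$ or $\rho$.

\begin{theorem}\label{plain}
Assume {\rm(A)}, and let $(x_k)$ be generated by \textbf{(IGPPA)} applied to $F$ itself. Suppose that some number $M$ satisfies
\begin{equation}\label{small}
M\ge\max\{d(x_0,S),\rho(\sigma),4\delta\}\quad\mbox{and}\quad L^2\delta(\delta+2M)<\gamma^2\sigma^2.
\end{equation}
Then $t_\delta<\sigma$, and we have:
\begin{itemize}
\item[(a)] For each $t\in(t_\delta,\sigma]$ there is $N$, depending only on $t,\rho,\sigma,L,\gamma,\delta,M$, such that
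\[
\|w_k\|\le t\quad\mbox{and}\quad d(x_k,S)\le\delta+\rho(t)\quad\mbox{for all }k\ge N.
\]
\item[(b)] $\displaystyle\limsup_{k\to\infty}d(x_k,S)\le\delta+\rho(t_\delta)$.
\end{itemize}
\end{theorem}

\begin{proof}
Since $\rho_\delta(\sigma)\le M$, condition \eqref{small} gives $t_\delta<\sigma$.

(a) Let $d_k:=d(p_k,Z)$. For $z\in Z$, \eqref{rel} implies
\[
\|p_k-z\|^2+\|g_k\|^2\le\|p_k+g_k-z\|^2\le(\|p_{k-1}-z\|+\eta)^2,
\]
and hence
\begin{equation}\label{fejer}
d_k^2+\|g_k\|^2\le(d_{k-1}+\eta)^2.
\end{equation}
We claim that
\begin{equation}\label{bounded}
d_k\le LM\quad\mbox{for all }k\ge0.
\end{equation}
This is clear for $k=0$, and it follows from \eqref{eb} if $\|w_k\|\le\sigma$. If $\|w_k\|>\sigma$ and $d_{k-1}\le LM$, then \eqref{fejer} and \eqref{small} give $d_k^2\le(LM+\eta)^2-\gamma^2\sigma^2\le L^2M^2$. So \eqref{bounded} holds by induction.

By \eqref{teq}, we can choose $D>L\rho_\delta(t_\delta)\ge4\eta$ with $\eta^2+2\eta D<\gamma^2t^2$. The set $T:=\{s\in[0,\sigma]\mid L\rho(s)\ge D\}$ is compact and contained in $(t_\delta,\sigma]$. The function $s\mapsto\gamma^2s^2-\eta^2-2\eta L\rho(s)$ is lower semicontinuous, and it is positive on $T$ by \eqref{tdelta}. It is therefore bounded below on $T$ by some $c>0$, which we take with $c\le\gamma^2\sigma^2-\eta^2-2\eta LM$.

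Let $k\ge1$ and $d_k\ge D$. By \eqref{eb}, either $\|w_k\|\in T$ or $\|w_k\|>\sigma$. Using \eqref{eb} in the first case and \eqref{bounded} in the second, we get $\|g_k\|^2\ge\eta^2+2\eta d_k+c$. Then \eqref{fejer} yields
\[
(d_k+\eta)^2\le(d_{k-1}+\eta)^2-c.
\]
In particular $d_{k-1}\ge D$, so the argument can be repeated down to the index $0$. This gives $kc\le(LM+\eta)^2$. Thus $d_k<D$ for all $k>(LM+\eta)^2/c$.

Lemma~\ref{key} now provides $N$, depending only on the stated quantities, such that $\|g_k\|\le\gamma t$ for $k\ge N$. It remains to apply \eqref{eb}.

(b) Let $t\downarrow t_\delta$ in (a).
\end{proof}

\begin{remark}
For a given $x_0$, condition \eqref{small} holds for all small $\delta$. If $F^{-1}$ is globally R-continuous and $\rho(t)=o(t^2)$ as $t\to\infty$, it holds for all $x_0$ and $\delta$ once $\sigma$ is large. Combining a Fej\'er inequality such as \eqref{fejer} with an error bound is a classical device \cite{Luque}; the new ingredient is Lemma~\ref{key}.
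\end{remark}

We turn to the iteration of Theorem~\ref{old}. Here $x_0$ is arbitrary, $\epsilon$ is not tied to $\delta$, and $F+\epsilon v$ need not have a zero.

\begin{theorem}\label{reg}
Assume {\rm(A)}, let $\epsilon,\delta>0$, and put
\[
\tau:=\epsilon a+\frac{L\delta}{\gamma}\Big(2+\frac1{\sqrt{2\gamma\epsilon}}\Big),\qquad\delta':=2\delta+\frac{\gamma\epsilon a}{L}.
\]
If $\tau<\sigma$, then every run of \textbf{(IGPPA)} applied to $F+\epsilon v$ satisfies
\[
\limsup_{k\to\infty}d(x_k,S)\le\delta+\rho\big(\min\{\tau,t_{\delta'}\}\big).
\]
\end{theorem}

\begin{proof}
Keep $u_k$ and $p_k$ as in \eqref{vars}, and set
\[
\mu:=\gamma\epsilon,\qquad G_k:=v(x_{k-1})-p_k,\qquad g_k:=G_k-\mu p_k,\qquad w_k:=g_k/\gamma.
\]
Again $w_k\in F(u_k)$, so \eqref{eb} and the last two relations in \eqref{rel} hold. We also have $\|p_k+G_k-p_{k-1}\|\le\eta$. With $b_k:=p_{k+1}-p_k$, it follows that
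\[
\eta^2\ge\|b_k+G_{k+1}\|^2-\|b_k+G_k\|^2\ge\|G_{k+1}\|^2-\|G_k\|^2+2\mu\|b_k\|^2
\]
and $\|b_k\|\ge\|G_{k+1}\|-\eta$. Fix $\beta>\eta+\eta/\sqrt{2\mu}$ and put $c:=2\mu(\beta-\eta)^2-\eta^2>0$. If $\|G_{k+1}\|\ge\beta$, then $\|G_{k+1}\|^2\le\|G_k\|^2-c$, and repeating this backwards gives $kc\le\|G_1\|^2$. Hence
\begin{equation}\label{Gbound}
\limsup_{k\to\infty}\|G_k\|\le\eta+\eta/\sqrt{2\mu}.
\end{equation}

The set $\{(v(x),w)\mid w\in F(x)\}$ is monotone, so it lies in the graph of a maximally monotone operator $A$. By Minty's theorem \cite[Theorem~21.1]{BC}, $A+\epsilon\,Id$ is surjective, so there is $q$ with $-\epsilon q\in A(q)$. For $z\in Z$ we have $0\in A(z)$ and thus $\langle q,z-q\rangle\ge0$. As in \cite{LMT2}, this gives $\|q\|\le a$. Next, $\langle g_k+\mu q,p_k-q\rangle\ge0$ and
\[
g_k+\mu q=v(x_{k-1})-q-(1+\mu)(p_k-q).
\]
Therefore $(1+\mu)\|p_k-q\|\le\|p_{k-1}-q\|+\eta$, and so
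\begin{equation}\label{pbound}
\limsup_{k\to\infty}\mu\|p_k\|\le\mu a+\eta.
\end{equation}
By \eqref{Gbound} and \eqref{pbound}, $\bar t:=\limsup_k\|w_k\|\le\tau<\sigma$.

Finally, \eqref{pbound} and \eqref{eb} give
\[
\limsup_{k\to\infty}\|p_k+g_k-p_{k-1}\|\le L\delta',\qquad\limsup_{k\to\infty}d(p_k,Z)\le L\rho(\bar t).
\]
So Lemma~\ref{key} applies with any $\eta'>L\delta'$ in place of $\eta$ and any $D>\max\{L\rho(\bar t),4\eta'\}$. Letting $D$ and $\eta'$ decrease to these bounds, we obtain $\gamma^2\bar t^{\,2}\le L^2\delta'(\delta'+2\rho_{\delta'}(\bar t))$. Hence $\bar t\le t_{\delta'}$, and \eqref{eb} completes the proof.
\end{proof}

\begin{remark}\label{exponents}
For $\delta=\epsilon^2$, we have $\tau=\epsilon a+2L\epsilon^2/\gamma+L(\epsilon/\gamma)^{3/2}/\sqrt2$. Since $2(\epsilon/\gamma)^{3/2}\le\epsilon/\gamma^2+\epsilon^2/\gamma$, Theorem~\ref{reg} implies Theorem~\ref{old}. Other choices of $\epsilon$ are better: $\epsilon=\delta^{2/3}$ gives $\tau=O(\delta^{2/3})$, and $\epsilon=\delta$ gives $\delta'=O(\delta)$. For $\rho(t)=t^\theta$ with $0<\theta\le1$, the better of the two yields the accuracy $O(\delta^{\theta\nu})$, where
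\[
\nu:=\max\Big\{\frac23,\frac1{2-\theta}\Big\}.
\]
\end{remark}

\section{Optimality of \textbf{(IGPPA)}}\label{s4}

In this section, $\rho(t)/t$ is assumed to be nonincreasing, as it is for every concave modulus. Thus
\begin{equation}\label{star}
\rho(st)\ge s\rho(t)\quad\mbox{for }0\le s\le1,\ t\ge0.
\end{equation}
The number $t_\delta$ is then independent of $\sigma$ for large $\sigma$, and we use this value. The constructions are built on planar rotations, which are also extremal for the exact proximal point method \cite{GY}.

\begin{example}\label{ex1}
Theorem~\ref{plain}(b) is attained in the plane with $v=Id$. Let $L=\gamma=1$, suppose that $D:=\rho(t_\delta)\ge4\delta$, and put
\[
\omega:=t_\delta/D,\qquad F(x):=\ii\omega x+N_{D\ball}(x),\quad x\in\CC.
\]
Then $F$ is maximally monotone and $S=\{0\}$. If $w\in F(x)$, then $|w|\ge\omega|x|$, so $|x|\le\rho(|w|)$ by \eqref{star}. By \eqref{teq}, $D|1+\ii\omega|=D+\delta$. Hence the resolvent maps the circle of radius $D+\delta$ onto the circle of radius $D$. Outward radial errors of size $\delta$ give $d(x_k,S)=\delta+\rho(t_\delta)$ for all $k$.
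\end{example}

\begin{example}\label{ex2}
No choice of $\epsilon=\epsilon(\delta)$ improves the exponent $\theta\nu$ of Remark~\ref{exponents} on the class of problems with $a\le1$. Let $L=\gamma=1$, $\rho(s)=s^\theta$ and $t:=\delta^\nu$, with $\delta$ so small that $\rho(t)\le1/2$.

If $\epsilon\ge t/2$, take $v=Id$ and $F:=-t/4+N_{[b,1]}$ on $\R$, where $b:=1-\rho(t/4)$. Then {\rm(A)} holds with $S=\{1\}$, and $0\in F(b)+\epsilon b$. The constant run $x_k=b$ stays at distance $\rho(t/4)$ from $S$.

If $\epsilon<t/2$, put $D:=t^2/\delta\le\rho(t)$ and $\omega:=t/D$, and choose $c\ge0$ with $D\sqrt{1+c^2}=\rho(t)$. On $\CC\times\R$, let $v(\zeta,\xi):=(\zeta,0)$ and
\[
F(\zeta,\xi):=\big(\ii\omega\zeta+N_{D\ball}(\zeta)\big)\times\{0\}\ \mbox{ if }\xi=c|\zeta|,\qquad F(\zeta,\xi):=\varnothing\ \mbox{ otherwise}.
\]
As in Example~\ref{ex1}, {\rm(A)} holds with $S=\{0\}$. Since $t^3\le\delta^2$,
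\[
D|1+\epsilon+\ii\omega|\le D+\epsilon D+t^2/(2D)\le D+\delta.
\]
So outward radial errors in $\zeta$ keep the first component of $u_k$ on the circle of radius $D$, and then $d(x_k,S)\ge\rho(t)$ for all $k\ge1$.
\end{example}

\begin{remark}
Regularization therefore improves the worst-case exponent exactly when $\theta<1/2$. For $v=Id$, the bound $\delta(1+1/(\gamma\epsilon))+\rho(\epsilon a)$ of \cite[Theorem~3]{LMT1} gives at best the exponent $\theta/(1+\theta)$. Theorem~\ref{plain} exceeds it when $\theta>1/2$. When $\theta<1/2$ it is larger than $\theta\nu$, so by Example~\ref{ex2} it does not extend to general kernels.
\end{remark}

We now compare (\textbf{IGPPA}) with arbitrary methods.

\begin{definition}
An {\sc $N$-query method} is a deterministic or randomized procedure that knows $L,\gamma,\delta,\rho$, makes at most $N$ adaptive requests, and returns a point $\hat x$. Each request names a point $x\in\HH$ and asks for one of the following: the value $v(x)$; the set $F(x)$; or some point of $(\gamma F+v)^{-1}(x)+\delta\ball$, with the answer ``empty'' if there is none.
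\end{definition}

Let $\mathcal P$ be the class of monotone pairs on $\ell^2$ that satisfy \eqref{range} and for which $v$ is $L$-Lipschitz continuous, $F^{-1}$ is globally R-continuous at $0$ with modulus $\rho$, and $d(0,S)\le\delta+\rho(t_\delta)$. One step of (\textbf{IGPPA}) costs two requests. By Theorem~\ref{plain}(a) with $x_0=0$, it guarantees on $\mathcal P$ every accuracy larger than $\delta+\rho(t_\delta)$ within a bounded number of requests. The next theorem shows that no smaller accuracy can be guaranteed. Its proof hides a coordinate from the method, in the manner of Nemirovski and Yudin \cite{NY}.

\begin{theorem}\label{lower}
Suppose that $\rho(t)/t$ is nonincreasing and $\rho(t_\delta)\ge4\delta$. For every $N$, every $N$-query method and every $\lambda\in(0,1)$, there are a pair in $\mathcal P$ and admissible answers such that
\[
d(\hat x,S)\ge\lambda\big(\delta+\rho(t_\delta)\big)\quad\mbox{with probability at least }\lambda.
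\]
\end{theorem}

\begin{proof}
Replacing $(F,v,\rho)$ by $(\gamma F/L,\,v/L,\,\rho(L\,\cdot/\gamma))$, we may assume that $L=\gamma=1$. Put
\[
D:=\lambda\rho(t_\delta),\qquad C:=D+\delta,\qquad\omega_*:=t_\delta/\rho(t_\delta),
\]
and fix $B$ with $D+\lambda\delta<B<C$. Let $m:=B/D$ and $\omega:=\sqrt{m^2-1}$, and write $1+\ii\omega=me^{\ii\varphi}$. Since $m>1+\delta/\rho(t_\delta)$, \eqref{teq} gives $\omega>\omega_*$. Set $\alpha:=\omega_*/\omega$ and $\beta:=\sqrt{1-\alpha^2}>0$.

\smallskip
{\it Step 1: a family of pairs.} Identify $\HH$ with $\CC\times\ell^2$, and let $(b_j)$ be the standard basis of the second factor. For $x=(\zeta,\xi)$, define
\[
S_j:=\CC\times\{Cb_j\},\qquad r_j(x):=\min\{B,d(x,S_j)\},\qquad\psi(x):=(\operatorname{Re}\zeta)/B.
\]
Let $\Gamma_j(r,\psi):=(\alpha re^{\ii\psi},\beta(B-r)b_j)$. With $r=r_j(x)$ and $\psi=\psi(x)$, put $v_j(x):=\Gamma_j(r,\psi)$ and
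\[
F_j(x):=\Gamma_j(mr,\psi+\varphi)-\Gamma_j(r,\psi)=\big(\ii\omega\alpha re^{\ii\psi},-(m-1)\beta rb_j\big)\quad\mbox{if }r\le D.
\]
If $r>D$, put $F_j(x):=\varnothing$.

We check that $(F_j,v_j)\in\mathcal P$. The kernel is $1$-Lipschitz continuous because $\alpha^2+\beta^2=1$, $|r-r'|\le\|\xi-\xi'\|$, and
\[
|re^{\ii\psi}-r'e^{\ii\psi'}|^2=(r-r')^2+rr'|e^{\ii\psi}-e^{\ii\psi'}|^2\le(r-r')^2+|\zeta-\zeta'|^2.
\]
The pair is monotone because
\[
\langle F_j(x)-F_j(x'),v_j(x)-v_j(x')\rangle=(m-1)\beta^2(r-r')^2.
\]
Both $v_j$ and $F_j+v_j$ have range $\Gamma_j([0,B]\times\R)$, so \eqref{range} holds. Also $\zer F_j=S_j$ and $d(0,S_j)=C\le\delta+\rho(t_\delta)$. On the domain of $F_j$ we have $\|F_j(x)\|\ge\omega_*r$, so \eqref{star} gives $\rho(\|F_j(x)\|)\ge r=d(x,S_j)$. This proves global R-continuity.

\smallskip
{\it Step 2: answers independent of $j$.} Define the {\it reference answers} at $x=(\zeta,\xi)$ as follows. The value of the kernel is $(\alpha Be^{\ii\psi(x)},0)$, and the value of the operator is $\varnothing$. For the third request, the answer is $(B(\chi-\varphi),0)$ if $x=(\alpha Be^{\ii\chi},0)$ with $\chi\in[0,2\pi)$, and ``empty'' otherwise.

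The answer $(B(\chi-\varphi),0)$ is admissible for every $j$. Indeed, $u:=(B(\chi-\varphi),\delta b_j)$ satisfies $r_j(u)=D$ and $(F_j+v_j)(u)=\Gamma_j(B,\chi)=x$. Hence all reference answers at $x$ are admissible for the $j$th pair, unless $d(x,S_j)<B$ or $\xi$ is a positive multiple of $b_j$. In these two cases we say that $x$ {\it exposes} $j$.

If $d(x,S_j)<B$, then
\[
2C\langle\xi,b_j\rangle>\|\xi\|^2+C^2-B^2\ge2\|\xi\|\sqrt{C^2-B^2}.
\]
So in both cases $\langle\xi,b_j\rangle^2>\|\xi\|^2/K$, where $K:=C^2/(C^2-B^2)>1$. By Bessel's inequality, a point exposes at most $K$ indices.

\smallskip
{\it Step 3: the choice of $j$.} Run the method with the reference answers. Its requests and its output expose at most $(N+1)K$ indices. The probabilities that $j=1,2,\ldots$ is exposed thus have a finite sum, so one of them is at most $1-\lambda$. Fix such a $j$. For the pair $(F_j,v_j)$, give the reference answer whenever it is admissible, and any admissible answer otherwise. On the event that $j$ is not exposed, this run coincides with the reference run, and $d(\hat x,S_j)\ge B>\lambda(\delta+\rho(t_\delta))$.
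\end{proof}

\begin{remark}
Since $t_\delta\ge3L\delta/\gamma$, the condition $\rho(t_\delta)\ge4\delta$ holds for all small $\delta$ whenever $\lim_{t\downarrow0}\rho(t)/t>4\gamma/(3L)$. This covers every H\"older modulus with $\theta<1$. Theorem~\ref{lower} does not conflict with Theorem~\ref{reg}: the latter uses the resolvent of $F+\epsilon v$, whose values may be empty under \eqref{range}.
\end{remark}

\section{A Corrected Version of \textbf{(IGPPA)}}\label{s5}

The lower bound above uses a direction in which the kernel varies and which finitely many of its values do not reveal. We now assume that $v$ is known well enough to minimize $\|v(\cdot)-q\|^2$ approximately over a ball of radius $\delta$. This auxiliary problem does not involve $F$.

Fix an integer $n\ge1$, and put $H_n:=\sum_{j=1}^n1/j$ and $x_i:=x_0$ for $i<0$. The {\it Corrected} algorithm (\textbf{CIGPPA}) performs the following steps for $k=1,2,\ldots$
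\begin{itemize}
\item[1.] Compute $\tilde x_k\in J^v_{\gamma F}(x_{k-1})+y_k$ with $\|y_k\|\le\delta$. If $\|v(\tilde x_k)-v(x_{k-1})\|\le4L\delta$, stop and return $\hat x:=\tilde x_k$.
\item[2.] Set $q_k:=H_n^{-1}\sum_{j=1}^nv(x_{k-j})/j$, and choose $x_k\in\tilde x_k+\delta\ball$ with
\[
\|v(x_k)-q_k\|^2\le\inf_{x\in\tilde x_k+\delta\ball}\|v(x)-q_k\|^2+\tfrac12L^2\delta^2.
\]
\end{itemize}
The exact resolvent point is a competitor in Step~2, so the corrected point is almost as close to the past as the exact one. Monotonicity compares a point with its past and its future symmetrically. The harmonic weights make the difference between these two comparisons small, because it is a discrete Hilbert transform divided by $H_n$.

\begin{theorem}\label{corr}
Assume {\rm(A)} and \eqref{range}, let $v(S)$ be bounded, and let \eqref{small} hold with $2\delta$ in place of $\delta$. Put $R:=\operatorname{diam}v(S)+LM+2L\delta$, and choose $n$ with $H_n\ge120R/(L\delta)$. Then \textbf{(CIGPPA)} stops after at most $N:=\lceil120nR^2/(L\delta)^2\rceil$ iterations, and
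\[
d(\hat x,S)\le\delta+\rho(5L\delta/\gamma).
\]
\end{theorem}

\begin{proof}
Let $\eta:=L\delta$, $u_k:=\tilde x_k-y_k$, and
\[
z_k:=v(x_k),\qquad p_k:=v(u_k),\qquad g_k:=z_{k-1}-p_k\in\gamma F(u_k),\qquad e_k:=z_k-p_k.
\]
If the method stops at step $k$, then $\|g_k\|\le5\eta$. Condition \eqref{small} for $2\delta$ gives $6\eta<\gamma\sigma$, so R-continuity yields the claimed accuracy.

Suppose that the method does not stop in the first $N$ iterations. Then $\|g_k\|>3\eta$ and $\|e_k\|\le2\eta$ for $1\le k\le N$. The points $x_0,\ldots,x_N$ form a run of (\textbf{IGPPA}) with errors at most $2\delta$, so \eqref{bounded} applies. Adding a constant to $v$ does not change the method, and thus we may assume that $0\in v(S)$. Then all $p_k$ and $z_k$ lie in $R\ball$.

\smallskip
{\it Step 1: averaging operators.} Equip $\HH^N$ with the inner product $[f,f']:=\frac1N\sum_{k=1}^N\langle f_k,f'_k\rangle$ and the associated norm $|\cdot|$. Let $U$ be the cyclic shift, $(Uf)_k=f_{k-1}$ with indices modulo $N$, and put
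\[
P:=\frac1{H_n}\sum_{j=1}^n\frac{U^j}j,\qquad\Pi:=\frac{P+P^*}2.
\]
We claim that
\begin{equation}\label{norms}
\|\Pi\|\le1,\qquad\|\Pi(U-I)\|\le2/H_n,\qquad\|P-\Pi\|\le5/H_n.
\end{equation}
The first bound is clear. For the second, expand $P(U-I)$ and $P^*(U-I)$ in powers of $U$. In each case the absolute values of the coefficients sum to $2/H_n$. For the third, the discrete Fourier transform reduces the claim to the classical estimate
\[
\Big|\sum_{j=1}^n\frac{\sin js}{j}\Big|\le1+\pi,\qquad0<s\le\pi.
\]
Here the terms with $j\le1/s$ contribute at most $1$. By Abel summation, the others contribute at most $s/\sin(s/2)\le\pi$.

\smallskip
{\it Step 2: monotonicity and correction.} Regard $z,p,g,e$, indexed by $1,\ldots,N$, as elements of $\HH^N$. Pair monotonicity gives
\[
[g,p-\Pi p]=\frac1{2H_n}\sum_{j=1}^n\frac1j\,[g-U^jg,\,p-U^jp]\ge0.
\]
The vector $f:=Uz-p$ differs from $g$ only in the first entry, by $z_N-z_0$. Hence
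\begin{equation}\label{c1}
[f,p]\ge[f,\Pi p]-4R^2/N.
\end{equation}
For $k>n$ we have $q_k=(Pz)_k$. Since $u_k\in\tilde x_k+\delta\ball$, the correction step gives
\[
\|z_k-(Pz)_k\|^2\le\|p_k-(Pz)_k\|^2+\eta^2/2.
\]
For $k\le n$, the left-hand side is at most $4R^2$. Averaging over $k$ and expanding the squares yields
\begin{equation}\label{c2}
|z|^2-|p|^2\le2[e,Pz]+\eta^2/2+4nR^2/N.
\end{equation}
Now $|p+f|=|Uz|=|z|$ and $(4n+8)R^2/N\le\eta^2/10$. Therefore \eqref{c1} and \eqref{c2} imply
\begin{equation}\label{c3}
|f|^2=|z|^2-|p|^2-2[f,p]\le2[e,Pz]-2[f,\Pi p]+0.6\,\eta^2.
\end{equation}

\smallskip
{\it Step 3: cancellation.} The quadratic form $Q(y):=[y,\Pi y]$ is invariant under $U$, so $Q(p+f)=Q(z)=Q(p+e)$. Expanding this equality gives
\[
-2[f,\Pi p]=-2[e,\Pi z]+Q(e)+Q(f).
\]
Since $f-e=(U-I)z$, we also have $Q(f)=Q(e)+[f+e,\Pi(U-I)z]$. Substitute both identities into \eqref{c3}, and use \eqref{norms} with $|e|\le2\eta$, $|z|\le R$ and $R/H_n\le\eta/120$. This gives
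\begin{align*}
|f|^2&\le2[e,(P-\Pi)z]+2Q(e)+[f+e,\Pi(U-I)z]+0.6\,\eta^2\\
&\le8.6\,\eta^2+(24\eta+2|f|)R/H_n\le8.8\,\eta^2+\eta|f|/60.
\end{align*}
On the other hand, $M\ge8\delta$ gives $R\ge10\eta$ and $N\ge12000$. Thus $|f|\ge3\eta\sqrt{1-1/N}\ge2.99\,\eta$, and so $|f|(|f|-\eta/60)>8.8\,\eta^2$. This contradiction completes the proof.
\end{proof}

\begin{remark}
The order in Theorem~\ref{corr} is optimal even if the kernel is known completely. On $\R$, take
\[
v:=L\,Id,\qquad t:=L\delta/\gamma,\qquad I:=[0,\rho(t)],\qquad F_\pm:=\pm t+N_I.
\]
Both pairs satisfy {\rm(A)} and \eqref{range}, and their unique zeros are $0$ and $\rho(t)$, respectively. Their warped resolvents send $x$ to the projections of $x\mp\delta$ onto $I$, so both are within $\delta$ of the projection of $x$. Hence no method that accesses $F$ only through the inexact resolvent can guarantee an accuracy below $\frac12\rho(L\delta/\gamma)$. For a nonzero concave modulus, this matches Theorem~\ref{corr} up to a constant factor as $\delta\to0$.
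\end{remark}

\section{Concluding Remarks and Future Research}\label{s6}

Pair monotonicity and R-continuity already make (\textbf{IGPPA}) stable under small nondiminishing errors. In the setting of Theorem~\ref{lower}, its accuracy $\delta+\rho(t_\delta)$ is exactly the best that any query method can guarantee. Local optimization of the kernel lowers the attainable accuracy to the order $\rho(L\delta/\gamma)$. The pairs constructed in Theorem~\ref{lower} have a singleton $v(S)$, so this gain is due to the additional access to $v$.

Three questions remain open. We do not know the exact constant when $\rho(t_\delta)<4\delta$. We do not know whether the boundedness of $v(S)$ in Theorem~\ref{corr} can be dropped. Finally, the memory and the iteration bound of (\textbf{CIGPPA}) are exponential in $R/(L\delta)$, so that result identifies the attainable accuracy but does not give a practical method. It would be valuable to reach the same accuracy in polynomially many steps when $\ran v$ is nonconvex.

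\end{document}
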